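# On the Worst-Case Mean Square Error of Deterministic Diffusion Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained diffusion model (DM) can denoise an observation by running its last $n$ reverse steps without re-sampling. Fesl et al. (2025) bounded the distance of this denoiser to the conditional mean estimator (CME) by a discretization term plus $O(n\log n)\Delta$, where $\Delta$ is a stepwise error. We remove the discretization term and all Lipschitz conditions, and lower the remaining term to the optimal order $O(n)\Delta$, both at each observation and in root mean square. We also prove a dimension-free bound for arbitrary priors and networks. For an exact model, its constant is best possible for every noise schedule. Finally, we analyze the limit of infinitely many steps. Apart from isolated noise levels, this limit is the CME only for Gaussian priors. In dimension $N$, its worst-case mean square error (MSE) is $(\frac12+o(1))\log N$ times the minimum, among priors whose minimum MSE is at least the noise variance.

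## 1 INTRODUCTION

DMs (Ho et al., 2020) are trained on all noise levels at once, which makes them natural priors for denoising. Fesl et al. (2025) proposed to enter the reverse process at the step $n$ that matches the signal-to-noise ratio (SNR) of the observation, and to pass on only the mean of each transition. Their main result, Theorem 4.4, concerns a DM with $T$ steps, step sizes $O(T^{-\gamma})$ and stepwise error at most $\Delta$. It bounds the distance of the denoiser $F$ to the CME by

$$|F(y)-\mathbb E[x|y]|\le O(T^{-\gamma/2}\log n)+O(n\log n)\,\Delta. \tag{1}$$

The quantity $\Delta$ contains the posterior uncertainty of the signal, so it is positive even for a perfect network. Moreover, the Lipschitz lemma used to derive (1) fails in general (Section 4.1). This leaves a basic question open: *how far from MSE-optimal can this denoiser be?*

**Theorem 1.1 (Main results, informal).** *Let $M$ be the minimum MSE.*

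- *Under the stepwise assumption behind (1), the root mean square distance of $F$ to the CME is $O(n)\Delta$.*
- *For any network whose signal predictions along the run have root mean square error at most $\varepsilon$, this distance is at most $\sqrt{KM}+2(K+1)\varepsilon$. Here $K$ depends only on the schedule and the SNR, and $K=O(\log T)$ for the usual schedules.*
- *For an exact model and $T\to\infty$, the worst-case ratio of the MSE to $M$ is $(\frac12+o(1))\log N$, over priors with $M$ at least the noise variance.*

Our contributions are the following.

1) We find a potential function for the deterministic reverse process. It yields an error bound without any regularity of the prior or the network, with an optimal constant $K$.

2) We strengthen (1), with an independent proof, and give matching lower bounds.

3) We show that $n\Delta$ is always bounded away from zero, so that (1) cannot certify convergence to the CME.

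4) We prove that the denoiser has a limit for every prior, bound the MSE of this limit sharply in $N$, and determine when it is optimal.

## 2 RELATED WORK

**Mean Propagation.** The closest work is Fesl et al. (2025), whose denoiser and setting we adopt. Xue et al. (2024) and Wang et al. (2025) propagate reverse means for general inverse problems. Their analyses use a reverse mean that is affine in the state, which is exact for Gaussian posteriors. Wang et al. (2026) prove that mean propagation returns the CME for Gaussian sources, and they note that their theory is confined to this case. Karczewski et al. (2025) study the continuous-time version under the name high-density ODE and identify its endpoint for Gaussian data. Apart from (1), we know of no bound on the MSE of this denoiser for general priors.

**Other Diffusion-based Denoisers.** Carlini et al. (2023) use a single network evaluation, and Beyler and Bach (2025) compare such one-step rules in distances between distributions. Exact posterior sampling has MSE $2M$ (Blau and Michaeli, 2018). Wan et al. (2025) study the terminal behavior of the probability flow, whose score term is half of the one considered here.

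**Origins of the Techniques.** We describe posteriors as Gaussian tilts of the prior, as in stochastic localization (Eldan, 2013). Flows of tilt parameters also appear in Klartag and Lehec (2025). Our potential is a relative of the exponential-weights potential (Cesa-Bianchi and Lugosi, 2006). Alieva et al. (2026) build a Lyapunov function from the noisy distribution for a different purpose, support recovery. Lemma 4.4 uses the approximate maximum principle of Omori (1967) and Yau (1975).

## 3 PRELIMINARIES

**Problem Formulation.** We observe $y=x+\eta\epsilon\in\mathbb R^N$, where $\epsilon\sim\mathcal N(0,I)$ is independent of $x\sim P$. As in Fesl et al. (2025), the prior is normalized by $\mathbb Ex=0$ and $\mathbb E|x|^2=N$, and it is otherwise arbitrary. Put

$$g^*(y)=\mathbb E[x|y],\qquad V=\operatorname{tr}\operatorname{Cov}(x|y),\qquad M=\mathbb EV.$$

We write $|\cdot|$ for the Euclidean norm and $\|h\|_2=(\mathbb E|h(y)|^2)^{1/2}$. Any denoiser $F$ has MSE $M+\|F-g^*\|_2^2$.

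**Diffusion Models.** Let $\beta_t=1-\alpha_t\in(0,1)$ and $\bar\alpha_t=\prod_{i\le t}\alpha_i$. The forward process has $x_t|x_0\sim\mathcal N(\sqrt{\bar\alpha_t}x_0,(1-\bar\alpha_t)I)$, with $x_0=x$. Define

$$s_t=\frac{1-\bar\alpha_t}{\bar\alpha_t},\qquad u_t=\frac1{s_t},\qquad \lambda_t=\frac{\beta_t}{1-\bar\alpha_t}=1-\frac{s_{t-1}}{s_t}.$$

The mean of $x_{t-1}$ given $x_t$ and $x_0$ is (Ho et al., 2020)

$$\tilde\mu_t(x_t,x_0)=\sqrt{\bar\alpha_{t-1}}\left(\lambda_tx_0+(1-\lambda_t)\,x_t/\sqrt{\bar\alpha_t}\right).$$

A network is a family of measurable maps $f_t$. Each can be written uniquely as $f_t(x_t)=\tilde\mu_t(x_t,D_t(x_t))$, where $D_t$ is its prediction of the clean signal. The model is *exact* if $D_t(x_t)=\mathbb E[x_0|x_t]$ for all $t$.

**The Denoiser.** As in (1), the observation has the SNR of step $n\le T$, so $u_n=\eta^{-2}$. The denoiser sets

$$\hat x_n=\sqrt{\bar\alpha_n}\,y,\qquad \hat x_{t-1}=f_t(\hat x_t),\qquad F(y)=\hat x_0.$$

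Let $\nu_t$ be the law of $x_0$ given $x_t=\hat x_t$. Denote its mean by $m_t$ and the trace of its covariance by $V_t$. Put $d_t=D_t(\hat x_t)$ and $e_t=|d_t-m_t|$. Then $m_n=g^*(y)$, $V_n=V$ and $F(y)=d_1$. For an exact model, $e_t=0$.

## 4 DISTANCE TO THE MSE-OPTIMAL DENOISER

### 4.1 A Potential Function for the Reverse Process

Lemma 4.1 of Fesl et al. (2025) states that $f_t$ has Lipschitz constant $\sqrt{\alpha_t}(1-\bar\alpha_{t-1})/(1-\bar\alpha_t)$. For the prior $\mathcal N(0,I)$, however, the exact step is $f_t(x)=\sqrt{\alpha_t}x$, whose constant is larger. We therefore follow the posteriors $\nu_t$ instead of comparing trajectories.

Fix $w\ge0$ and $c_n\in\mathbb R^N$. Put $W_t=w+u_t-u_n$, $\omega_1=1$, and $\omega_t=1-W_t/W_{t-1}$ for $t\ge2$. Define running averages of the predictions by

$$c_{t-1}=c_t+\omega_t(d_t-c_t),\qquad b_t=|d_t-c_t|,$$

so that $c_0=F(y)$. The potential is

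$$Q_t=\frac2{W_t}\log\int e^{W_t|x-c_t|^2/2}\,\nu_t(dx).$$

We set $Q_0=0$, and $Q_n=\int|x-c_n|^2d\nu_n$ if $w=0$.

**Lemma 4.1.** *If $Q_n<\infty$, then for $1\le t\le n$*

$$V_t+|m_t-c_t|^2\le Q_t, \tag{2}$$

$$Q_{t-1}\le(1-\omega_t)Q_t+\omega_t(V_t+e_t^2)-\omega_t(1-\omega_t)b_t^2. \tag{3}$$

*If $w=0$, then also*

$$\nu_t(dx)=e^{W_t(Q_t-|x-c_t|^2)/2}\,\nu_n(dx). \tag{4}$$

*Proof sketch:* Each reverse step multiplies the posterior by a Gaussian centered at the current prediction. See Appendix A.

### 4.2 Analysis for Arbitrary Networks

Define

$$\kappa_1=1,\qquad \kappa_t=\frac{u_{t-1}-u_t}{u_{t-1}+u_t-2u_n}\quad(2\le t\le n),\qquad K=\sum_{t=1}^{n-1}\kappa_t.$$

**Theorem 4.2.** *For every prior, schedule, network and observation,*

$$|F(y)-g^*(y)|\le\sum_{t=1}^n\kappa_te_t+\Big[K\Big(V+\sum_{t=1}^n\kappa_te_t^2\Big)\Big]^{1/2}. \tag{5}$$

*If $\|e_t\|_2\le\varepsilon$ for all $t$, then $\|F-g^*\|_2\le\sqrt{KM}+2(K+1)\varepsilon$. If the $\beta_t$ are nondecreasing, then $K\le1+\frac12\log(n\eta^2/\beta_1)$.*

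*Proof sketch:* Every movement of $c_t$ is paid for by a decrease of $Q_t$, up to the network error. See Appendix B.

**Discussion:** The bound separates the network errors from the posterior uncertainty, and it does not involve the dimension. For an exact model it reads $|F-g^*|^2\le KV$, so the MSE is at most $(1+K)M$ for every prior. Proposition 5.1 shows that $K$ is the optimal constant in the pointwise inequality.

### 4.3 Analysis under the Stepwise Assumption

The following hypothesis combines the monotone schedule of Fesl et al. (2025) with their Assumption 4.3.

**Assumption 4.3.** We have $\beta_1\le\dots\le\beta_n$, and for all $t\le n$ and $x_t\in\mathbb R^N$,

$$\mathbb E\big[\,|\tilde\mu_t(x_t,x_0)-f_t(x_t)|\;\big|\;x_t\big]\le\Delta.$$

This controls only first moments. Since it holds at every $x_t$, it can be upgraded to second moments. Write

$$\nu_{u,\theta}(dx)\propto e^{\langle\theta,x\rangle-u|x|^2/2}P(dx),$$

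with mean $m(u,\theta)$, covariance $\Sigma(u,\theta)$ and $V(u,\theta)=\operatorname{tr}\Sigma(u,\theta)$.

**Lemma 4.4.** *Fix $u>0$. Suppose that for every $\theta$ there is a point $d$ with $\int|x-d|\,d\nu_{u,\theta}\le r$. Then $V(u,\theta)\le3r^2$ for every $\theta$.*

*Proof sketch:* Near a maximum of $V(u,\cdot)$, the fourth moment is at most about three times the squared second moment. See Appendix C.

**Theorem 4.5 (Main Result).** *Let Assumption 4.3 hold and put $\Delta_\eta=\sqrt{1+\eta^2}\,\Delta$. Then for every $y$*

$$|F(y)-g^*(y)|\le\min\Big\{(7+3\log n)\,n\Delta_\eta,\;\;10\,n\Delta_\eta+3\sqrt{N+|y|^2}\Big\}. \tag{6}$$

*Moreover,*

$$\|F-g^*\|_2\le10\,n\Delta_\eta+4\eta\sqrt N, \tag{7}$$

$$n\Delta_\eta\ge\eta/\sqrt3. \tag{8}$$

*In particular, $\|F-g^*\|_2\le(10+7\sqrt N)\,n\Delta_\eta$.*

*Proof sketch:* We apply Lemma 4.1 twice, with different choices of $(w,c_n)$. See Appendix D.

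**Discussion:** At any fixed noise level, the first bound in (6) implies (1). It has no discretization term and no dependence on $N$. It also needs neither small steps nor the Lipschitz condition on $f_1$ assumed for (1). By (8), the second bound in (6) is $O(n)\Delta$ at every fixed observation, and (7) gives the same order in root mean square.

Inequality (8) also shows that the condition $\Delta=O(n^{-1-\delta})$, $\delta>0$, can never hold as $n\to\infty$ at a fixed noise level. This is the hypothesis under which Fesl et al. (2025, Corollary 4.6) obtain convergence to the CME. The asymptotic question therefore needs a different analysis.

### 4.4 The Limit of Many Steps

Fix $\eta$, and let $F_T$ be the denoiser of the exact model. We consider nondecreasing schedules with $u_n=\eta^{-2}$, $\beta_n=O(T^{-\gamma})$ and $\beta_1\ge T^{-\Gamma}$, for some constants $\gamma,\Gamma>0$. Put $\ell(v)=\log(e+\eta^2/v)$.

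**Theorem 4.6.**

*(i) For every prior, $F_T$ converges almost everywhere and in $L^2$ to a map $\Phi_\eta$ that does not depend on the schedule.*

*(ii) With a universal constant $C$,*

$$\|\Phi_\eta-g^*\|_2\le\sqrt M\left(C+\sqrt{\tfrac12\log N+\log\ell(M)}\right).$$

*(iii) For fixed $\eta$ and $N\to\infty$,*

$$\sup_{P:\;M\ge\eta^2}\frac{\mathbb E|\Phi_\eta(y)-x|^2}{M}=\Big(\frac12+o(1)\Big)\log N.$$

*(iv) If $P$ is Gaussian, possibly degenerate, then $\Phi_\eta=g^*$ for all $\eta$. Otherwise, the set of $\eta$ for which $\Phi_\eta=g^*$ almost everywhere has no accumulation point in $(0,\infty)$.*

*Proof sketch:* The denoiser is the Euler scheme of a flow that expands volume at a rate equal to the posterior variance. A change of variables forces this variance to decay, so only a limited range of SNRs contributes to the error. See Appendix E.

**Discussion:** The growth of $K$ with $T$ does not persist in the MSE of a fixed prior. The limiting denoiser is within a logarithmic factor of optimal for all priors. In high dimensions, however, it can be worse than posterior sampling by an unbounded factor. If only the MSE matters, it is safer to stop at the first prediction $d_n$, as in Carlini et al. (2023). Its distance to the CME is exactly $e_n$.

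## 5 WORST-CASE EXAMPLES

**Proposition 5.1.**

*(i) For every schedule and $N\ge2$, the supremum of $|F(y)-g^*(y)|^2/V$ over priors and observations, with the exact model, equals $K$.*

*(ii) Let the schedule be nondecreasing, $P=\mathcal N(0,I)$ and $\Delta\ge2\sqrt{N\beta_n}$. Some network satisfies Assumption 4.3 and has $|F(y)-g^*(y)|\ge n\Delta/(2\sqrt{1+\eta^2})$ for all $y$.*

*(iii) Let the schedule be nondecreasing and $N=1$. There are a prior, a network and a $\Delta$ satisfying Assumption 4.3 such that, for some $y$,*

$$|F(y)-g^*(y)|\ge\frac{1-\bar\alpha_n}{3\beta_n}\,\Delta\log n.$$

*Proof sketch:* In (i), the posterior moves along a chain of symmetric pairs of atoms. In (ii) and (iii), a constant bias is added to every step. See Appendix F.

**Discussion:** By (ii), the order $n\Delta$ in Theorem 4.5 is optimal. When $\beta_n=O(1/n)$, part (iii) shows that the logarithm cannot be removed from a bound that is uniform in $y$.

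## 6 CONCLUSION

We have bounded the distance of the deterministic DM denoiser to the CME at the optimal order in the stepwise error, and with the optimal constant for exact models. With many steps, the denoiser is generally not MSE-optimal. Its worst-case loss is a factor of about $\frac12\log N$ whenever the minimum MSE is at least the noise variance.

**Limitations.** The errors $e_t$ are measured at the iterates of the denoiser, not under the training distribution. We do not know whether the term $\log\ell(M)$ in Theorem 4.6 is needed, or whether exceptional noise levels in part (iv) exist. Our lower bounds are worst-case statements and do not conflict with the small gaps measured by Fesl et al. (2025).

## A Proof of Lemma 4.1

Inequality (2) is Jensen's inequality, and (3) is trivial for $t=1$.

By Bayes' rule, $\nu_t=\nu_{u_t,\theta_t}$ with $\theta_t=u_t\hat x_t/\sqrt{\bar\alpha_t}$. For $t\ge2$, put $h_t=u_{t-1}-u_t=\omega_tW_{t-1}$. Since $u_{t-1}(1-\lambda_t)=u_t$, the reverse step reads

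$$\theta_{t-1}=\theta_t+h_td_t,\qquad\text{so that}\qquad \nu_{t-1}\propto e^{-h_t|x-d_t|^2/2}\,\nu_t. \tag{9}$$

Completing the square gives

$$W_{t-1}|x-c_{t-1}|^2-h_t|x-d_t|^2=W_t|x-c_t|^2-W_{t-1}\omega_t(1-\omega_t)b_t^2.$$

Hence the measures $e^{W_t|x-c_t|^2/2}\nu_t$ are all proportional, which proves (4). The same identity gives

$$e^{W_{t-1}Q_{t-1}/2}=\frac{\exp\big(W_tQ_t/2-W_{t-1}\omega_t(1-\omega_t)b_t^2/2\big)}{\int e^{-h_t|x-d_t|^2/2}\,d\nu_t}.$$

By Jensen's inequality, the denominator is at least $e^{-h_t(V_t+e_t^2)/2}$. Taking logarithms yields (3). ∎

## B Proof of Theorem 4.2

Take $w=0$ and $c_n=m_n$. Then $Q_n=V$ and $\kappa_t=\omega_t/(2-\omega_t)$. Since $|m_t-c_t|\ge|b_t-e_t|$, inequality (2) gives

$$V_t+e_t^2\le Q_t-b_t^2+2b_te_t.$$

Inserting this into (3), we get $Q_{t-1}\le Q_t-\omega_t(2-\omega_t)b_t^2+2\omega_tb_te_t$. With $p_t=\omega_tb_t-\kappa_te_t$, this is

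$$p_t^2/\kappa_t\le Q_t-Q_{t-1}+\kappa_te_t^2. \tag{10}$$

We have $p_n=0$, because $\omega_n=\kappa_n=1$ and $b_n=e_n$. Therefore

$$|c_0-c_n|\le\sum_{t=1}^n\omega_tb_t\le\sum_{t=1}^n\kappa_te_t+\Big[K\sum_{t=1}^{n}p_t^2/\kappa_t\Big]^{1/2}.$$

Summing (10) proves (5). The $L^2$ bound follows from Minkowski's inequality and $\sum_{t\le n}\kappa_t=K+1$.

For $2\le t\le n-1$,

$$\kappa_t=\tanh\big(\tfrac12\log(W_{t-1}/W_t)\big)\le\tfrac12\log(W_{t-1}/W_t). \tag{11}$$

Thus $K\le1+\frac12\log(W_1/W_{n-1})$ for $n\ge2$. If the $\beta_t$ are nondecreasing, so are the increments $s_t-s_{t-1}=\beta_t/\bar\alpha_t$. Since $s_0=0$, it follows that

$$s_{t-1}\le\tfrac{t-1}{n}\,s_n\qquad(1\le t\le n). \tag{12}$$

This gives $W_{n-1}\ge u_n/n$, while $W_1\le1/\beta_1$. The bound on $K$ follows; for $n=1$ we have $K=0$. ∎

## C Proof of Lemma 4.4

In this proof, $V=V(u,\theta)$, derivatives are in $\theta$, and expectations are under $\nu_{u,\theta}$. With $\xi=x-m(u,\theta)$, differentiating the log-partition function gives

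$$\nabla V=\mathbb E[\xi|\xi|^2],\qquad \operatorname{tr}\nabla^2V=\mathbb E|\xi|^4-V^2-2\operatorname{tr}\Sigma^2.$$

Put $h=m(u,\theta)-d$ and $R^2=\mathbb E|x-d|^2=V+|h|^2$. Using $|h|\le r$, we obtain

$$\begin{aligned}\mathbb E|x-d|^4&=\mathbb E|\xi|^4+4\langle h,\nabla V\rangle+4h^{\mathsf T}\Sigma h+2V|h|^2+|h|^4\\&\le3R^4+\operatorname{tr}\nabla^2V+4r|\nabla V|.\end{aligned}$$

Hölder's inequality gives $R^6\le r^2\,\mathbb E|x-d|^4$. The normalized prior is not a point mass, so $V>0$ everywhere. Since $V\le R^2$, we conclude that

$$V\le r^2\left(3+\frac{(\operatorname{tr}\nabla^2V)_++4r|\nabla V|}{V^2}\right). \tag{13}$$

Fix $\theta_0$, let $v=V(u,\theta_0)$, and let $\theta_\delta$ minimize $1/V+\delta|\theta-\theta_0|^2$ for $\delta>0$. At $\theta_\delta$ we have $V\ge v$ and $\delta|\theta_\delta-\theta_0|^2\le1/v$. The first- and second-order conditions give

$$\frac{|\nabla V|}{V^2}\le2\sqrt{\delta/v},\qquad \frac{\operatorname{tr}\nabla^2V}{V^2}\le2N\delta+\frac{2|\nabla V|^2}{V^3}\le2N\delta+\frac{8\delta V}{v}.$$

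By (13), $(1-8\delta r^2/v)\,V(u,\theta_\delta)\le3r^2+O(\sqrt\delta)$. Letting $\delta\to0$ gives $v\le3r^2$. ∎

## D Proof of Theorem 4.5

Assumption 4.3 says that, for all $x_t$,

$$\mathbb E\big[|x_0-D_t(x_t)|\,\big|\,x_t\big]\le\frac{\Delta}{\sqrt{\bar\alpha_{t-1}}\,\lambda_t}\le r_t:=\frac{\Delta_\eta}{\lambda_t}. \tag{14}$$

Hence $e_t\le r_t$, and Lemma 4.4 gives $V_t+e_t^2\le4r_t^2$. The increments of $s_t$ are nondecreasing, so for $t\ge2$

$$\frac1{\lambda_t}=1+\frac{s_{t-1}}{s_t-s_{t-1}}\le1+\frac1{\lambda_{t-1}}.$$

That is, $r_t\le r_{t-1}+\Delta_\eta$.

For any admissible $(w,c_n)$, put $\xi_t=(\sqrt{Q_t}-2r_t)_+$ and $\xi_0=0$. By (3) and Minkowski's inequality,

$$\sqrt{Q_{t-1}}\le\big[(1-\omega_t)(2r_t+\xi_t)^2+\omega_t(2r_t)^2\big]^{1/2}\le2r_t+\sqrt{1-\omega_t}\,\xi_t.$$

Thus $\xi_{t-1}\le(1-\omega_t/2)\xi_t+2\Delta_\eta$. Summing gives $\sum_t\omega_t\xi_t\le2\xi_n+4n\Delta_\eta$. By (2), $b_t\le e_t+\sqrt{Q_t}\le3r_t+\xi_t$. Therefore

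$$|F(y)-c_n|\le3\Delta_\eta\sum_{t=1}^n\frac{\omega_t}{\lambda_t}+4n\Delta_\eta+2\xi_n. \tag{15}$$

Here $\omega_t/\lambda_t=u_{t-1}/W_{t-1}$ for $t\ge2$, and $\omega_1/\lambda_1=1$.

**First choice.** Take $w=0$ and $c_n=m_n$. Then $Q_n=V\le3r_n^2$, so $\xi_n=0$. By (12),

$$\frac{\omega_t}{\lambda_t}=\frac{s_n}{s_n-s_{t-1}}\le\frac{n}{n-t+1}.$$

The sum in (15) is at most $n(1+\log n)$. This proves the first bound in (6).

**Second choice.** Take $w=u_n/2$ and $c_n=y$. Then $\omega_t/\lambda_t\le2$, and $|m_n-y|\le\sqrt{Q_n}$ by (2). Hence

$$|F(y)-g^*(y)|\le10n\Delta_\eta+3\sqrt{Q_n},\qquad Q_n=4\eta^2\log\mathbb E\big[e^{|x-y|^2/(4\eta^2)}\,\big|\,y\big].$$

For all $u>0$ and $z\in\mathbb R^N$, Jensen's inequality gives

$$\int e^{u|x-z|^2/2}\,d\nu_{u,uz}=\Big(\int e^{-u|x-z|^2/2}\,dP\Big)^{-1}\le e^{u(N+|z|^2)/2}. \tag{16}$$

Applying this with $(u,z)=(u_n,y)$ and using Cauchy–Schwarz, we get $Q_n\le N+|y|^2$. This completes (6). Also,

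$$\mathbb EQ_n\le4\eta^2\log\mathbb Ee^{|\epsilon|^2/4}=2N\eta^2\log2,$$

which proves (7).

**Proof of (8).** Let $v_t=\sup_\theta V(u_t,\theta)$ and $z=x+\sqrt{s_t}\,\epsilon$. The map $G(z)=\mathbb E[x|z]$ has Jacobian $u_t\Sigma(u_t,u_tz)$, so it is $u_tv_t$-Lipschitz. Since $\mathbb Ez=0$,

$$N=\mathbb E\langle x,z\rangle=\mathbb E\langle G(z)-G(0),z\rangle\le u_tv_t\,\mathbb E|z|^2=Nv_t(1+u_t).$$

Thus $v_t\ge1-\bar\alpha_t$. Lemma 4.4 and the first inequality in (14) now give

$$\sqrt3\,\Delta\ge\frac{\sqrt{\bar\alpha_{t-1}}\,\beta_t}{\sqrt{1-\bar\alpha_t}}\ge\frac{\bar\alpha_{t-1}-\bar\alpha_t}{\sqrt{1-\bar\alpha_n}}.$$

Summing over $t$ yields $\sqrt3\,n\Delta\ge\sqrt{1-\bar\alpha_n}=\eta/\sqrt{1+\eta^2}$. ∎

## E Proof of Theorem 4.6

The model is exact throughout this appendix.

### E.1 Displacement over a Finite SNR Range

Define

$$B(v,U)=\sqrt v\,\Big(3+\sqrt{\tfrac12\log_+(Uv)}\Big),$$

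which is continuous and nondecreasing in both arguments.

**Lemma E.1.** *For $1\le t\le\tau\le n$, we have $V_t\le V_\tau$ and $|m_t-m_\tau|\le B(V_\tau,u_t)$.*

*Proof.* The run from step $\tau$ is itself a run of the denoiser, so we may take $\tau=n$. Use $w=0$ and $c_n=m_n$. By (10), $Q_i\le V$ for all $i$. By (2), $V_t\le V$ and $|m_t-c_t|\le\sqrt V$.

If $W_iV\le1$, then (4) gives $\nu_i\le e^{1/2}\nu_n$, and hence $|m_i-m_n|\le e^{1/4}\sqrt V$. This settles the case $W_tV\le1$.

Otherwise, let $j$ be the largest index with $W_jV>1$, so $t\le j<n$. The point $c_j$ is a convex combination of $m_{j+1},\dots,m_n$, so $|c_j-m_n|\le e^{1/4}\sqrt V$. By Cauchy–Schwarz, (10) and (11),

$$|c_t-c_j|^2\le V\sum_{i=t+1}^j\kappa_i\le\frac V2\log\frac{W_t}{W_j}\le\frac V2\log(u_tV).$$

The claim follows since $1+e^{1/4}<3$. ∎

Let $u_*=\eta^{-2}$ and consider the flow

$$\dot\theta(u)=m(u,\theta(u)),\qquad \theta(u_*)=u_*y. \tag{17}$$

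Write $m(u)$ and $V(u)$ for the values along this path, and put $z(u)=\theta(u)/u$.

Inequality (16) has two consequences. First, $|m(u,uz)-z|^2\le N+|z|^2$. The vector field is thus smooth with linear growth, and (17) defines diffeomorphisms between any two times in $(0,\infty)$. Second,

$$\nu_{u,uz}\big(|x-z|^2>N+|z|^2+r\big)\le e^{-ur/2}.$$

So each moment of $\nu_{u,uz}$ is bounded by a polynomial in $|z|$, uniformly in $u\ge u_*$.

By (9), the denoiser is the Euler scheme for (17), and every finite grid of SNRs comes from some schedule. Applying Lemma E.1 on ever finer grids of $[a,b]$ gives

$$V(b)\le V(a),\qquad |m(b)-m(a)|\le B(V(a),b)\qquad(u_*\le a\le b). \tag{18}$$

### E.2 Decay of the Variance

Let $p_u$ be the density of $x+u^{-1/2}\epsilon$, that is,

$$p_u(z)=(u/2\pi)^{N/2}\,e^{-u|z|^2/2}\int e^{u\langle z,x\rangle-u|x|^2/2}\,dP.$$

Differentiating along (17) gives

$$\frac d{du}\log p_u(z(u))=\frac N{2u}+\frac12|m(u)-z(u)|^2-\frac12V(u).$$

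The divergence of the field in (17) is $V(u,\theta)$. By Liouville's formula, the map $y\mapsto z(U)$ has Jacobian determinant $(u_*/U)^N\exp\int_{u_*}^UV(u)\,du$. Changing variables in $\int p_U=1$ therefore yields

$$\mathbb E\exp\Big(\frac12\int_{u_*}^UV(u)\,du\Big)\le(U/u_*)^{N/2}.$$

Put $U_j=2^ju_*$. Since $V(u)$ is nonincreasing, $\mathbb Ee^{U_jV(U_j)/4}\le2^{jN/2}$ for $j\ge1$. For $j=0$, Jensen's inequality gives $\mathbb Ee^{u_*V/4}\le\mathbb Ee^{|\epsilon|^2/4}=2^{N/2}$. Hence

$$Z=\sum_{j\ge0}2^{-(j+1)(1+N/2)}\,e^{U_jV(U_j)/4}$$

satisfies $\mathbb EZ\le1$. With $A=5N+4\log_+Z$ and $A_j=(j+1)A$, we obtain

$$V(U_j)\le A_j/U_j\qquad(j\ge0). \tag{19}$$

By (18) and (19), $m(u)$ moves by at most $C\sqrt{A_i\log A_i/U_i}$ on $[U_i,U_{i+1}]$. For $i\ge j$ we have $A_i\log A_i\le(1+i-j)^2A_j\log A_j$, so these bounds are summable. Thus $\Phi_\eta(y):=\lim_{u\to\infty}m(u)$ exists whenever $Z<\infty$, and

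$$\sup_{u\ge U_j}|\Phi_\eta(y)-m(u)|\le C\sqrt{A_j\log A_j/U_j}. \tag{20}$$

### E.3 Proof of (ii)

Here $C$ denotes universal constants. Let $j$ be minimal with $U_jV\ge A_j\log A_j$, where $V=V(u_*)$. By (19) and $A\ge5$, we have $j\ge1$. Minimality then gives $U_jV\le2A_j\log A_j$. By (18) and (20),

$$|\Phi_\eta-g^*|\le B(V,U_j)+C\sqrt V\le\sqrt V\Big(C+\sqrt{\tfrac12\log A_j}\Big).$$

Also $2^j\le2A^2(j+1)^2\eta^2/V$, which implies $j+1\le C\,\ell(V)\log A$. Since $\log\log A\le2\sqrt{\log A}$, it follows that

$$|\Phi_\eta-g^*|\le\sqrt V\Big(C+\sqrt{\tfrac12\log A+\tfrac12\log\ell(V)}\Big). \tag{21}$$

Let $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[V\,\cdot\,]/M$. As $\tilde{\mathbb E}[1/V]=1/M$, Jensen's inequality gives $\tilde{\mathbb E}\log\ell(V)\le\log\ell(M)$.

Next, $\mathbb EV^2\le\eta^4\,\mathbb E|\epsilon|^4\le3N^2\eta^4$. By Jensen's inequality and Cauchy–Schwarz,

$$\tilde{\mathbb E}\log_+Z\le2\log\tilde{\mathbb E}\sqrt{1+Z}\le2\log(3N\eta^2/M).$$

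Hence $\tilde{\mathbb E}\log A\le\log\tilde{\mathbb E}A\le\log(CN\ell(M))$. Taking $L^2$ norms in (21) proves (ii).

### E.4 Proof of (i)

Constants may now depend on $N$, $\eta$ and the family of schedules. Let $L=\log T$ and

$$G_T=\{|y|\le L^2,\ Z\le L^4\}.$$

Its complement has probability $O(L^{-4})$, and almost every $y$ lies in $G_T$ for all large $T$.

On $G_T$ we have $A=O(\log L)$. By (16) and (20), $m(u)$ is bounded by a power of $L$, uniformly in $u\ge u_*$. So is $z(u)$, which is a weighted average of $y$ and earlier values of $m$. By the moment bounds in Section E.1, the first two derivatives of $m(u,\theta)$ are then bounded by some $H=L^{O(1)}$ on the tube $|\theta-\theta(u)|\le1$. The same holds for $\dot m(u)$.

Choose $U=U_j\in[L^2,2L^2)$. Then $j=O(\log L)$, and (19) gives

$$\int_{u_*}^{2U}V(u)\,du=O(\log^3L).$$

Let $\tau$ be the largest index with $u_\tau\ge U$. Since $s_t-s_{t-1}=O(T^{-\gamma})$, we have $\tau\ge1$ for large $T$, and $h_t=O(U^2T^{-\gamma})$ for $t>\tau$. The errors $\delta_t=|\theta_t-\theta(u_t)|$ satisfy $\delta_n=0$ and, as long as $\delta_t\le1$,

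$$\delta_{t-1}\le\big(1+h_tV(u_t)+Hh_t\delta_t\big)\delta_t+Hh_t^2.$$

While $\delta_t\le T^{-\gamma/2}$, the product of the factors in parentheses is $\exp(O(\log^3L))=T^{o(1)}$. Also $\sum_{t>\tau}Hh_t^2\le T^{-\gamma+o(1)}$. By induction, $\delta_t\le T^{-\gamma/2}$ for all $t\ge\tau$.

It follows that $m_\tau-m(u_\tau)\to0$ and, by (19), that $V_\tau=O(L^{-2}\log^2L)$. Since $F_T=m_1$ and $u_1\le T^\Gamma$, Lemma E.1 gives

$$|F_T-m_\tau|\le B(V_\tau,T^\Gamma)=O(L^{-1/2}\log L).$$

Together with (20), this shows that $\sup_{G_T}|F_T-\Phi_\eta|\to0$.

Off $G_T$ we use Theorem 4.2 with $K=O(L)$. By Cauchy–Schwarz,

$$\mathbb E\big[|F_T-g^*|^2\,1_{G_T^c}\big]\le K\sqrt{\mathbb EV^2\,\Pr(G_T^c)}=O(1/L).$$

Since $\Phi_\eta-g^*\in L^2$ by (ii), convergence in $L^2$ follows.

### E.5 Proof of (iii)

The upper bound follows from (ii). For the lower bound, constants may depend on $\eta$. Put $J=\log N$ and $N'=N-2$. Let $x=(a,x',x'')\in\mathbb R\times\mathbb R^{N'}\times\mathbb R$ be drawn as follows:

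- $a$ is standard normal, conditioned on $|a|\le J$;
- given $a$, $x'\sim\mathcal N(0,vI/N')$ with $v=2(J-a)$;
- $x''$ is an independent centered Gaussian, scaled so that $\mathbb E|x|^2=N$.

Then $M\le1+2J+\eta^2$. We work on the event

$$|y_1|\le J^{1/4},\qquad |y'|^2\le2\eta^2N',\qquad Z\le N,$$

whose probability tends to one. Let $U$ be the largest $U_j$ with $U_j\le Ne^{-\sqrt J}$, and consider $u\in[u_*,U]$.

Under $\nu_{u,\theta}$ and given $a$, the vector $x'$ is Gaussian with mean $v\theta'/(N'+uv)$ and covariance $vI/(N'+uv)$. Thus $\frac d{du}|\theta'|\le(4J/N')|\theta'|$, and so $|\theta'(u)|^2=O(N)$.

After integrating out $x'$, the log-density of $a$ has derivative

$$\theta_1-(1+u)a+\frac{u}{1+uv/N'}-\frac{N'|\theta'|^2}{(N'+uv)^2}=(1+u)\big(\zeta-a+\varrho(a)\big),$$

where

$$\zeta=\frac{\theta_1+u}{1+u},\qquad |\varrho|\le\delta(u):=C\Big(\frac{Ju}N+\frac1u\Big).$$

By monotonicity of likelihood ratios, the law of $a$ lies stochastically between the two laws $\mathcal N(\zeta\pm\delta(u),(1+u)^{-1})$ conditioned on $[-J,J]$. As long as $|\zeta|\le J-\sqrt J/2$, its mean $\bar a(u)$ therefore satisfies

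$$|\bar a-\zeta|\le\delta(u)+O(e^{-J/10}),$$

and its variance is $O(1)$.

Now $\dot\zeta=(1+\bar a-\zeta)/(1+u)$, $\zeta(u_*)=O(J^{1/4})$ and $\int_{u_*}^U\delta(u)/(1+u)\,du=O(1)$. Hence

$$\zeta(u)=\log u+O(J^{1/4}).$$

As $\log U=J-\sqrt J+O(1)$, the condition on $\zeta$ holds on all of $[u_*,U]$ for large $N$. We conclude that $\bar a(u_*)=O(J^{1/4})$ and $\bar a(U)=J-O(\sqrt J)$.

The conditional second moment of $x'$ given $a$ is at most $v+O(J^2/N)$, and $x''$ has variance at most $1/U$. Therefore

$$V(U)\le2(J-\bar a(U))+O(1)=O(\sqrt J).$$

Choose $U'=U_{j'}\in[N^3,2N^3)$. By (18), $|m(U')-m(U)|=O(J^{3/4})$. By (20) and $A=O(N)$, $|\Phi_\eta-m(U')|=o(1)$. The first coordinates of $\Phi_\eta$ and $g^*$ thus differ by $J-O(J^{3/4})$, and

$$\|\Phi_\eta-g^*\|_2^2\ge(1-o(1))J^2\ge\big(\tfrac12-o(1)\big)JM.$$

Finally, $M\ge\eta^2$ for large $N$. Otherwise (ii) would bound the left side by $O(J)$.

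### E.6 Proof of (iv)

Differentiating along (17) gives

$$\dot m(u)=-\tfrac12\int(x-m(u))\,|x-m(u)|^2\,d\nu_{u,\theta(u)}=-\tfrac12\nabla_\theta V(u,\theta(u)).$$

For a Gaussian prior this vanishes, so $\Phi_\eta=g^*$.

Conversely, let $S$ be the set of SNRs $\eta^{-2}$ at which $\Phi_\eta=g^*$ almost everywhere. The flow preserves null sets. Hence, for $a,b\in S$, almost every trajectory satisfies $m(a)=\lim_{u\to\infty}m(u)=m(b)$. By continuity, $m(a)=m(b)$ on every trajectory.

If $S$ accumulates at some $u\in(0,\infty)$, then $\dot m(u)=0$ on every trajectory. So $V(u,\cdot)$ is constant. It is the Laplacian of the log-partition function, whose Hessian is $\Sigma(u,\cdot)$. The entries of $\Sigma(u,\cdot)$ are therefore harmonic, and they are bounded by $V(u,\cdot)$. By Liouville's theorem they are constant.

The log-Laplace transform of $\nu_{u,0}$ is thus quadratic, so $\nu_{u,0}$ is Gaussian. The probability measure $P\propto e^{u|x|^2/2}\nu_{u,0}$ is then Gaussian as well. ∎

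## F Proof of Proposition 5.1

**(i)** The upper bound is (5). For the lower bound, let $n\ge2$ and work in the first two coordinates. Put $k_t=\sum_{i=t+1}^{n-1}\kappa_i$, so that $k_{n-1}=0$ and $k_0=K$. Define $a_n=0$, $v_n=K$, and for $1\le t<n$

$$a_t=k_t+\frac{1+\kappa_t}2,\qquad v_t=K-k_t-\frac{(1+\kappa_t)^2}4.$$

We have $v_t\ge0$ because $K-k_t\ge\kappa_1=1$. With the weights $\omega_t$ for $w=0$, we also have $k_{t-1}=k_t+\omega_t(a_t-k_t)$. Expanding gives

$$(a_j-c)^2+v_j=K-c+\begin{cases}(c-k_j)(c-k_{j-1}),&j<n,\\ c(c+1),&j=n.\end{cases}$$

At $c=k_t$ with $1\le t<n$, the minimizing indices are exactly $j=t$ and $j=t+1$. After replacing $v_j$ by $v_j+\delta j$ for a small $\delta>0$, the unique minimizer is $j=t$.

Let $\nu_n$ be supported on the pairs $L(a_j,\pm\sqrt{v_j+\delta j})$, with equal weights within each pair. Give mass $1/L$ to each pair with $j<n$, and the remaining mass to the pair $j=n$. By symmetry, all $m_t$ and $c_t$ lie on the first axis.

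As $L\to\infty$, we have $m_n/L\to0$ and $V/L^2\to K+\delta n$. If $c_t/L\to(k_t,0)$, then (4) shows that $\nu_t$ concentrates on the pair $t$. Hence $m_t/L\to(a_t,0)$ and $c_{t-1}/L\to(k_{t-1},0)$. By induction, $F/L\to(K,0)$. The ratio $|F-g^*|^2/V$ tends to $K^2/(K+\delta n)$, which is arbitrarily close to $K$.

It remains to realize $\nu_n$ by a normalized prior. Fix $\delta$ and $L$, translate $\nu_n$ by a vector $y$, and let $P_y$ be proportional to $e^{u_n|x-y|^2/2}$ times this translate. Take

$$P=(1-|y|^{-3})P_0+|y|^{-3}P_y,$$

where $P_0$ is supported in a fixed ball and is chosen to normalize the first two moments. As $|y|\to\infty$, the posterior weight of $P_0$ is $O(|y|^3e^{-c|y|^2})$ in each of the $n$ steps, for some $c>0$. The ratio therefore converges to its value for $\nu_n$.

**(ii)** The exact step is $x\mapsto\sqrt{\alpha_t}x$. Its stepwise error is at most $\lambda_t\sqrt{N(1-\bar\alpha_t)}\le\sqrt{N\beta_t}\le\Delta/2$. Add the same vector of length $\Delta/2$ to every step. Assumption 4.3 then holds, and

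$$|F-g^*|=\frac\Delta2\sum_{t=1}^n\sqrt{\bar\alpha_{t-1}}\ge\frac{n\Delta}{2\sqrt{1+\eta^2}}.$$

**(iii)** Fix $0<\delta<u_n$ and $L>0$. Let $P\propto e^{-\psi}$ with $\psi\in C^1$ even. Take $\psi''=\delta-u_n$ on $\pm[R,R+2L]$ and $\psi''=\sigma^{-2}$ elsewhere. As $R\to\infty$, the variance of $P$ tends to $\sigma^2$, locally uniformly in $\sigma$. For large $R$ we can thus choose $\sigma$ so that $P$ is normalized.

Every $\nu_{u_t,\theta}$ with $t\le n$ has a density $e^{-\phi}$ with $\phi''\ge\delta$. Such a density has variance at most $1/\delta$ (Brascamp and Lieb, 1976). Put $\Delta=2/\sqrt\delta$ and add $\Delta/2$ to every exact step. Then Assumption 4.3 holds, and $d_t-m_t=\Delta/(2\sqrt{\bar\alpha_{t-1}}\lambda_t)$.

Choose $y$ so that $\nu_n$ has its mode at $R+L$. Centered there, its unnormalized density is at most $e^{-\delta x^2/2}$, with equality on $[-L,L]$. By dominated convergence, as $L\to\infty$ the centered run converges to the run for $\nu_n=\mathcal N(0,1/\delta)$.

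In that run, $\nu_t$ is Gaussian with precision $W_t=\delta+u_t-u_n$. With the weights for $w=\delta$, equation (9) gives $m_{t-1}=m_t+\omega_t(d_t-m_t)$. Thus

$$F-g^*=\sum_{t=1}^n\omega_t(d_t-m_t)\ge\frac\Delta2\sum_{t=1}^n\frac{\omega_t}{\lambda_t}.$$

As $\delta\to0$, the last sum tends to $\sum_ts_n/(s_n-s_{t-1})$. Since $s_n-s_{t-1}\le(n-t+1)(s_n-s_{n-1})$, this limit exceeds $\lambda_n^{-1}\log n$. Taking $\delta$ small and then $L$ large proves the claim, because $\lambda_n^{-1}=(1-\bar\alpha_n)/\beta_n$. ∎
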